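\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{\bf SMDCP: Distribution-free Outlier Detection with FDR Control and Asymptotically Optimal Power against Gaussian Variance Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
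\maketitle

\begin{abstract}
We determine how well high-dimensional Gaussian outliers with inflated variance can be detected when the covariance matrix is unknown, and which modification of the Mahalanobis distance reaches that limit. The resulting method, Spectral Mahalanobis Distance Conformal Prediction (SMDCP), needs neither sample splitting nor tuning. It has finite-sample coverage and false discovery rate (FDR) control for all distributions. For $N+1$ Gaussian observations in dimension $N^c\le p\le N^{3/2-c}$, and with no condition on the positive definite covariance matrix, its scores behave like observations in the normal means model. This remains true when a fixed fraction of the points used to fit the score are outliers near the detection limit. We prove matching bounds for all procedures, including those that know the mean and the covariance eigenvalues, when performance is averaged over the orientation of the eigenvectors. With a fixed outlier fraction, SMDCP has the largest limiting power at its false discovery proportion. With a vanishing fraction and enough training points, it attains the exact limiting minimum of the sum of the false discovery and false negative rates. Both limits depend on the covariance through one Fisher information. We estimate it consistently, find its smallest value, and give it in closed form in the proportional regime.
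\end{abstract}

{\it Keywords:} Conformal inference, Eigenvalue shrinkage, Fisher information, Modified Mahalanobis distance, Multiple hypothesis testing

\section{Introduction}

We study the power of conformal outlier detection when the dimension is comparable to the sample size or exceeds it. Conformal $p$-values combined with the Benjamini--Hochberg (BH) procedure control the FDR without a model for the data \citep{bh,bates,marandon}. This guarantee holds for good and bad scores alike. It does not say which score to use, or how much is lost by learning the score from the data.

\citet{lin} proposed MMDCP, which tests each class with a Mahalanobis distance whose covariance matrix is replaced by its diagonal. The method avoids density estimation and sample splitting, and it performs well on simulated outliers with inflated variance. Its authors leave a theory of power open. Discarding correlations is one of many ways to repair the distance in high dimension, so two questions arise. What is the best power available to any method? Can a distribution-free method reach it?

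We answer both questions asymptotically for Gaussian inliers and outliers with covariance $e^\theta\Sigma$. Our method, SMDCP, pools the training and test points and reweights their principal components by an explicit formula. Let $N+1$ be the pooled sample size, let $N^c\le p\le N^{3/2-c}$, and let $\Sigma$ be any positive definite matrix. We show that near the detection limit a standardized score is a standard normal variable, shifted by $\theta\sqrt\I$ for an outlier. Here $\I$ is the Fisher information that remains when the eigenvalues of $\Sigma$ are known and its eigenvectors are uniformly random. We then show that no procedure lacking knowledge of the eigenvectors does better, for either frequent or rare outliers. The rare case requires enough training points for calibration.

Eigenvalue shrinkage goes back to \citet{stein} and \citet{haff}, whose integration by parts we use. Its large-dimensional theory was developed by \citet{lp}; see also \citet{bg}. Our weights are a logarithmic-scale version of the Cauchy-smoothed Stein weights of \citet{lw}. For testing, \citet{li} choose a ridge parameter in Hotelling's statistic, and a recent preprint \citep{when} studies maximin power of two-sample tests in a structured covariance model. Fitting a conformal score symmetrically on pooled data is an idea of \citet{marandon}, also used by \citet{lee}.

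The closest work is \citet{rl}. They find the best nonlinear shrinkage of Hotelling's statistic for one test point, when $p/n$ has a limit in $(0,1)$ and the population spectrum is regular and confined to a compact interval. They allow more general signal priors than we do, and also treat sub-Gaussian data. Our results go further in three ways. First, our bounds apply to all procedures, not only to shrinkage statistics. Second, the spectrum is arbitrary and $p\ge N$ is allowed. Third, we solve the multiple testing problem. There the fit is contaminated by many outliers, and rare outliers require alternatives that are not contiguous to the null. The limits we obtain are those found for independent statistics by \citet{gw} and \citet{acr}, with $\theta\sqrt\I$ as the signal strength.

Section 2 defines SMDCP and proves its validity. Section 3 states the power results. Section 4 compares it analytically with the diagonal and classical distances, and Section 5 concludes. The remaining proofs are in the Appendix.

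\section{SMDCP: Models and Algorithms}

\subsection{Models and Notation}

There are $K$ inlier classes with distributions $F_1,\dots,F_K$ on $\R^p$, a training sample from each, and $m$ test points. Given the labels, all points are independent, and points of class $k$ have law $F_k$. The test sample contains an arbitrary number $m_k$ of points from class $k$. Its other points are outliers.

Classes are tested one at a time, so we drop $k$ when we can. Let $X_1,\dots,X_n$ be the training points of the class and $X_{n+1},\dots,X_{n+m}$ the test points. Put
\[
N=n+m-1,\qquad r=\min(N,p),\qquad q=\max(N,p).
\]
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

\subsection{Conformal Prediction}

Given scores $s_1,\dots,s_{n+m}$, the conformal $p$-value of a test point is
\begin{equation}\label{pval}
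\hat p_i=\frac{1+\#\{j\le n:s_j\ge s_i\}}{n+1},
\end{equation}
where ties are broken by independent uniform variables. We use the following result of \citet{marandon}. Suppose there are no ties, and the training scores and the $m_0$ null test scores are exchangeable given the other test scores. Then BH at level $\alpha$, applied to \eqref{pval}, has FDR at most $\alpha m_0/m$.

\subsection{Nonconformity Score Based on a Spectral Mahalanobis Distance}

Let $\mathbb X$ have rows $X_1^T,\dots,X_{n+m}^T$. Let $\Pi$ be the orthogonal projection of $\R^{N+1}$ onto the $N$-dimensional space $\V$ of vectors with sum zero, and let $y_i=\Pi e_i$. The centered Gram matrix $G=\Pi\mathbb X\mathbb X^T\Pi$ acts on $\V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $u_j$. Define
\begin{equation}\label{score}
a_j=\sum_{k=1}^N\frac{\lambda_j^2-\lambda_k^2}{(\lambda_j-\lambda_k)^2+2\eps\lambda_j\lambda_k},\qquad
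\Psi(G)=\sum_{j=1}^Na_ju_ju_j^T,\qquad s_i=y_i^T\Psi(G)y_i,
\end{equation}
with $0/0=0$. Unless stated otherwise, $\eps=\sqrt r/p$.

This is a modified Mahalanobis distance. If $G$ has rank $r$ and $v_j\in\R^p$ are the principal axes of the pooled sample, then
\[
s_i+\frac{pN}{N+1}=\sum_{j\le r}\frac{p+a_j}{\lambda_j}\,\{v_j^T(X_i-\bar X)\}^2 .
\]
For $\eps=0$ and $p\le N$, the weights are the reciprocals of Stein's unsmoothed covariance eigenvalues.

\subsection{The SMDCP Algorithm}

With several classes, one may want to keep points of the other classes out of the fit. We therefore allow a \emph{gate} $\mathcal G_k\subset\R^p$, built in any way from the training data of the classes other than $k$. The default is $\mathcal G_k=\R^p$.

\begin{algorithm}[h]
\caption{Spectral Mahalanobis Distance Conformal Prediction}
\begin{algorithmic}
\Require Training samples, test points, level $\alpha$.
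\For{$k=1,\dots,K$}
\State Pool the class $k$ training points with the test points.
\State Compute \eqref{score} from the pooled points in $\mathcal G_k$, and give the others score $+\infty$.
\State Apply BH at level $\alpha$ to \eqref{pval}, and call the rejection set $\mathbf R_k$.
\EndFor
\State \Return $\hat C(X_i)=\{k:i\notin\mathbf R_k\}$ for each test point.
\end{algorithmic}
\end{algorithm}

Let $R_k=|\mathbf R_k|$, and let $V_k$ count the points of class $k$ in $\mathbf R_k$.

\begin{theorem}\label{valid}
For all distributions, dimensions and sample sizes, a test point of class $k$ satisfies $\Pp\{k\in\hat C(X_i)\}\ge1-\alpha$. Moreover,
\[
\E\frac{V_k}{1\vee R_k}\le\frac{\alpha m_k}{m},\qquad
\E\frac{\sum_kV_k}{\sum_k(1\vee R_k)}\le\E\frac{\sum_kV_k}{1\vee\sum_kR_k}\le\alpha .
\]
\end{theorem}

\begin{proof}
Condition on the training data of the other classes. Permuting the class $k$ points permutes their scores and leaves the other scores unchanged. Hence their $p$-values are valid and the result quoted in Section 2.2 applies. Coverage follows because BH rejects only $p$-values that are at most $\alpha$. Finally, $\sum_kV_k/(1\vee\sum_kR_k)\le\sum_kV_k/(1\vee R_k)$ and $\sum_km_k\le m$.
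\end{proof}

Thus SMDCP controls the class-wise FDR and the summarized class-wise FDR of \citet{lin} in finite samples.

\section{Theoretical Results of the SMDCP}

We now study power for one class, without a gate. All parameters may depend on $N$.

\begin{assumption}\label{gauss}
The $X_i\sim\mathcal N(\mu,e^{\theta_i}\Sigma)$ are independent, where $\Sigma$ is positive definite, $\theta_i\ge0$, and $\theta_i=0$ for inliers.
\end{assumption}

\begin{assumption}\label{dim}
$N\to\infty$ and $N^c\le p\le N^{3/2-c}$ for a fixed $c\in(0,1/2)$.
\end{assumption}

An outlier in Assumption \ref{gauss} can also be viewed as an inlier plus a random shift with law $\mathcal N(0,(e^{\theta_i}-1)\Sigma)$. The condition number, effective rank and correlations of $\Sigma$ are unrestricted. Since every sequence of covariance matrices is allowed, the limits below are uniform in $\Sigma$.

\subsection{Theoretical Properties of the SMDCP}

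We first define the benchmark. Let $Z$ be an $N\times p$ standard Gaussian matrix, $G_0=Z\Sigma Z^T$, and $f\in\R^N$ a unit vector. Let $P_\theta$ be the law of
\[
G_\theta=T_\theta G_0T_\theta,\qquad T_\theta=\exp(\theta ff^T/2).
\]
For a coordinate vector $f$, this is the Gram matrix of a sample with one outlier. It is sufficient when the eigenvectors of $\Sigma$ are uniformly random. Write
\[
L_\theta=dP_\theta/dP_0,\qquad \ell=\partial_\theta\log L_\theta|_{\theta=0},\qquad
\I=\I(N,\Sigma)=\E_0\ell^2 .
\]
Appendix A.1 shows that $\ell=\frac12\sum_j\xi_j(u_j^Tf)^2$, where the \emph{oracle weights} $\xi_j$ are defined by
\[
\E(ZZ^T\mid G_0)-p\,\Id=\sum_j\xi_ju_ju_j^T .
\]
They depend on all the eigenvalues of $\Sigma$. The next result shows that \eqref{score} recovers them.

\begin{theorem}\label{oracle}
Let $r\ge2$, $0<\eps\le1$ and $\zeta^2=(q^2\eps+\eps^{-1})/N^2$. For every positive definite $\Sigma$,
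\[
\E_0\|a-\xi\|^2\le(18\zeta+312\zeta^2)\,\E_0\|\xi\|^2 .
\]
For $\eps=\sqrt r/p$ we have $\zeta^2\le2p/r^{3/2}$.
\end{theorem}

The proof, in Appendix A.2, rests on the positivity of a Cauchy matrix and needs no limiting spectrum. The next theorem describes the scores when they are fitted on contaminated data.

\begin{theorem}\label{means}
Suppose Assumptions \ref{gauss} and \ref{dim} hold. Let $\A=\{i:\theta_i=0\}$, and suppose that $\liminf|\A|/N>0$ and $\max_i\theta_i^2\I=O(\log N)$. Let $\bar s$ be the average score over $\A$, and put $\tilde s_i=(s_i-\bar s)/(2\sqrt\I)$.
\begin{enumerate}
\item[(i)] Uniformly in $i$,
\[
\tilde s_i=\theta_i\sqrt\I+Z_i+o_P(1),
\]
where $(Z_i,Z_j)$ converges in law to $\mathcal N(0,\Id_2)$, uniformly over $i\ne j$.
\item[(ii)] There are events $\Ev$ with $\Pp(\Ev)\to1$ such that, for fixed $C,\iota>0$ and large $N$,
\[
\Pp(\tilde s_i>x+\iota,\ \Ev)\le2e^{-x^2/2}\qquad(i\in\A,\ 0\le x\le C\sqrt{\log N}).
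\]
\item[(iii)] The statistic $\hat\I=\|a\|^2/(2N^2)$ satisfies $\hat\I/\I\to1$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.5.

\subsection{Optimal Power under False Discovery Control}

Let each test point independently be an outlier with probability $\pi_1$, and let $\theta_i=\theta$ for outliers. Suppose a procedure makes $R$ rejections, $V$ of them false, and there are $m_{\rm out}$ outliers. Put
\[
\mathrm{FDP}=\frac V{1\vee R},\quad \mathrm{TPP}=\frac{R-V}{1\vee m_{\rm out}},\quad
\mathrm{FDR}=\E\,\mathrm{FDP},\quad \mathrm{FNR}=1-\E\,\mathrm{TPP}.
\]

A \emph{competitor} is any procedure, possibly randomized, that may know $\mu$, $\theta$, $\pi_1$ and the eigenvalues of $\Sigma$. It need not be distribution-free. We evaluate it under covariance $O\Sigma O^T$, where $O$ is an unobserved Haar orthogonal matrix. The averaging has no effect on a rotation invariant procedure such as SMDCP.

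\begin{theorem}[Frequent outliers]\label{dense}
Suppose Assumptions \ref{gauss} and \ref{dim} hold, $n,m\to\infty$, $\pi_1,\alpha\in(0,1)$ are fixed, and $\theta\sqrt\I\to\tau\in(0,\infty)$. Let $\Omega(u)=\Phi(\Phi^{-1}(u)+\tau)$, and let $u_*$ be the unique root in $(0,1)$ of
\[
(1-\pi_1)u+\pi_1\Omega(u)=u/\alpha .
\]
\begin{enumerate}
\item[(i)] For SMDCP, $\mathrm{FDP}\to(1-\pi_1)\alpha$ and $\mathrm{TPP}\to\Omega(u_*)$ in probability.
\item[(ii)] Every competitor with $\E V\le(1-\pi_1)\alpha\,\E R+o(m)$ has $\limsup\E\,\mathrm{TPP}\le\Omega(u_*)$. This includes every competitor with $\mathrm{FDP}\le(1-\pi_1)\alpha+o_P(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rare outliers]\label{sparse}
Suppose Assumptions \ref{gauss} and \ref{dim} hold, $\pi_1\to0$, $m\pi_1\to\infty$, and for a fixed $\tau_0\in\R$,
\[
\theta\sqrt\I=\sqrt{2\log(1/\pi_1)}+\tau_0+o(1).
\]
\begin{enumerate}
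\item[(i)] Suppose $n\pi_1\alpha_N\to\infty$ and $\log(1/\alpha_N)=o(\sqrt{\log(1/\pi_1)})$. Then SMDCP at level $\alpha_N$ has $\mathrm{FDR}\le\alpha_N$ and $\limsup\mathrm{FNR}\le1-\Phi(\tau_0)$.
\item[(ii)] Every competitor has $\liminf(\mathrm{FDR}+\mathrm{FNR})\ge1-\Phi(\tau_0)$.
\end{enumerate}
Hence, if $n\pi_1\to\infty$ and $\alpha_N\to0$ slowly enough, SMDCP attains the optimal limit $1-\Phi(\tau_0)$.
\end{theorem}

Both theorems are proved in Appendix A.6. A maximum is at least an average, so $1-\Phi(\tau_0)$ is also the limiting minimax risk over covariance matrices with the given eigenvalues when $n\pi_1\to\infty$.

\begin{remark}
With several classes, Theorem \ref{means} describes the scores of class $k$ if, with probability tending to one, its gate retains exactly the points generated from that class, inflated or not. We make no optimality claim for overlapping classes.
\end{remark}

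\subsection{Relationship between the Information and the Spectrum}

\begin{corollary}\label{value}
Suppose Assumption \ref{dim} holds.
\begin{enumerate}
\item[(i)] The largest value of $\I(N,\Sigma)$ is $p/2$, attained at $\Sigma=\Id$, and
\[
\inf_\Sigma\I(N,\Sigma)=\{1+o(1)\}\frac{N^3-(N-r)^3}{6N^2}.
\]
\item[(ii)] Suppose $p/N\to\gamma\in(0,\infty)$ and the spectral distribution of $\Sigma$ converges weakly to a probability measure on $(0,\infty)$. Let $\rho$ be the density on $(0,\infty)$ of the limiting spectral distribution of $G_0/N$. Then
\[
\frac\I N\longrightarrow\frac{1-(1-\gamma)_+^3}6+\frac{2\pi^2}3\int_0^\infty x^2\rho(x)^3\,dx .
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix A.7. The first term in (ii) is available for every covariance matrix. The second measures the crowding of the sample log-eigenvalues. It is a multiplicative analogue of the free Fisher information of \citet{voi}.

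\section{Analytical Comparisons}

Say that a score has efficacy $J$ if inflation by $e^\theta$, with $\theta$ of order $J^{-1/2}$, shifts its normal limit by $\theta\sqrt J$ standard deviations. SMDCP has efficacy $\I$. The Mahalanobis distance with known $\Sigma$ has efficacy $p/2$.

\subsection{The Diagonal Distance}

With known means and variances, the MMDCP score is $e^\theta$ times a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of the correlation matrix $\mathsf R$. If $\|\mathsf R\|^2=o(\tr\mathsf R^2)$, Lindeberg's theorem gives efficacy $p^2/(2\tr\mathsf R^2)$.

For $\mathsf R_{jk}=0.8^{|j-k|}$ this is asymptotic to $9p/82\approx0.11p$. When $n=m=p$, SMDCP has asymptotic efficacy at least $7p/24\approx0.29p$ for every $\Sigma$. If $\Sigma$ is diagonal, the diagonal distance can be better, because it then uses the correct eigenvectors.

\subsection{The Classical Distance}

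For one test point, the classical statistic is a multiple of $e^{\theta'}F_{p,N-p}$ with $\theta'\sim\theta$. If $p$ and $N-p$ diverge, its efficacy is $p(N-p)/(2N)$. The minimum in Corollary \ref{value}(i) exceeds this by $p^3/(6N^2)$. As $p/N\to1$, the classical efficacy is $o(N)$, while $\I\ge\{1+o(1)\}N/6$. This quantifies in high dimension Stein's observation that affine invariant tests of proportional covariances can be beaten \citep[Chapters 6 and 8]{lr}.

\section{Conclusion}

For Gaussian variance inflation with $N^c\le p\le N^{3/2-c}$, one explicit modification of the Mahalanobis distance matches procedures that know the covariance eigenvalues but not the eigenvectors. In the regimes of Theorems \ref{dense} and \ref{sparse}, learning the spectrum, fitting on contaminated data and calibrating without a model cost nothing in the limit. We have not determined the largest range of $p$ in which this holds. Optimal power for non-Gaussian inliers and for other alternatives is not addressed here.

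\appendix
\section{Proofs}

In A.1--A.4, expectations are under $P_0$ unless marked otherwise, and $\Xi=\E\|\xi\|^2$.

\subsection{The likelihood and integration by parts}

Write a positive semidefinite matrix of rank $r$ as $G=YY^T$ with $Y\in\R^{N\times r}$, and set
\[
\mathcal H(G)=\int\exp\{-\tfrac12\tr(Y\mathsf V^T\Sigma^{-1}\mathsf VY^T)\}\,d\mathsf V .
\]
The integral is over $p\times r$ matrices with orthonormal columns $v_j$, under the uniform measure. The Jacobian of the singular value decomposition gives the following standard facts.
\begin{itemize}
\item Given $G_0=YY^T$, we have $Z\Sigma^{1/2}=Y\mathsf V^T$, where $\mathsf V$ has density proportional to the integrand.
\item The eigenvector matrix $U$ can be taken Haar and independent of $\lambda$.
\item The variables $t_j=\log\lambda_j$, $j\le r$, have density on $t_1>\dots>t_r$
\[
\varphi(t)\propto\mathcal H\prod_{j\le r}\lambda_j^{(q-r+1)/2}\prod_{j<k\le r}(\lambda_j-\lambda_k).
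\]
\end{itemize}

Let $W=ZZ^T$. The likelihood ratio of $T_\theta Z$ to $Z$ is $\exp\{-p\theta/2+(1-e^{-\theta})f^TWf/2\}$. Conditioning on the Gram matrix gives
\[
L_\theta(G)=e^{-p\theta/2}\,\frac{\mathcal H(T_{-\theta}GT_{-\theta})}{\mathcal H(G)},\qquad
\ell(G)=\tfrac12\{f^T\E(W\mid G_0=G)f-p\}.
\]
Since $L_u(G_u)=e^{-pu/2}\mathcal H(G_0)/\mathcal H(G_u)$, differentiation in $u$ shows that
\begin{equation}\label{flow}
\log L_\theta(G_\theta)=\int_0^\theta\ell(G_u)\,du .
\end{equation}

Take $Y$ with columns $\sqrt{\lambda_j}u_j$. Changing signs of the $v_j$ shows that $\E(W\mid G_0)=\sum_j\omega_ju_ju_j^T$. Here $\omega_j=\lambda_j\E(d_j\mid\lambda)$ with $d_j=v_j^T\Sigma^{-1}v_j$ for $j\le r$, and $\omega_j=0$ for $j>r$. Thus $\xi_j=\omega_j-p$.

Put $c_{jk}=(\lambda_j+\lambda_k)/(\lambda_j-\lambda_k)$, with $c_{jk}=0$ if $\lambda_j=\lambda_k$. We claim that, for $j,k\le r$,
\begin{equation}\label{oneside}
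\partial_{t_j}\omega_j\le\omega_j,\qquad c_{jk}(\omega_j-\omega_k)\le\omega_j+\omega_k .
\end{equation}
The first holds because $\partial_{t_j}\omega_j=\omega_j-\frac12\Var(\lambda_jd_j\mid\lambda)$. For the second, let $\lambda_j>\lambda_k$. Swapping $v_j$ and $v_k$ multiplies the integrand by $\exp\{(\lambda_j-\lambda_k)(d_j-d_k)/2\}$. Hence $\E(d_j-d_k\mid\lambda)\le0$. This says $\lambda_k\omega_j\le\lambda_j\omega_k$, which rearranges to the claim.

Let $F_j=\sum_{k\le N}c_{jk}$. Direct calculation gives $2\partial_{t_j}\log\varphi=F_j-\xi_j$ for $j\le r$, and $F_j=\xi_j=-p$ for $j>r$. Let $g(t)\in\R^N$ be smooth, with $g$ and its derivatives bounded by a polynomial in $\lambda_1$, and write $\dv g=\sum_{j\le r}\partial_{t_j}g_j$. We obtain the Stein--Haff identity
\begin{equation}\label{ibp}
\E\langle\xi,g\rangle=\E\{\langle F,g\rangle+2\dv g\}.
\end{equation}
There are no boundary terms, because $\varphi$ vanishes when two coordinates meet and decays at infinity. The functions $F_j\varphi$ are integrable because the product of differences cancels the poles. Both $a$ and $\xi$ are admissible choices of $g$.

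Put $\Xi_0=\{N^3-(N-r)^3\}/3$ and $a_j^0=\sum_k\mathrm{sign}(\lambda_j-\lambda_k)$. The vector $a^0$ is almost surely constant, and $\langle F,a^0\rangle=\sum_{j<k}c_{jk}(a_j^0-a_k^0)\ge\|a^0\|^2$. By \eqref{ibp} and Cauchy--Schwarz, for $r\ge2$,
\begin{equation}\label{floor}
\Xi\ge\|a^0\|^2=\Xi_0-r/3\ge Nr(N-r)+r^3/4\ge rN^2/4 .
\end{equation}

\subsection{Proof of Theorem \ref{oracle}}

Define $\eta\in(0,\pi/2]$ by $\cos\eta=1-\eps$, so that $\sin\eta\ge\sqrt\eps$. Set
\[
\mathsf C(t)=\coth\frac{t+\ii\eta}2=\kappa(t)-\ii\beta(t),\qquad
\kappa(t)=\frac{\sinh t}{\cosh t-\cos\eta},\qquad \beta(t)=\frac{\sin\eta}{\cosh t-\cos\eta}.
\]
Elementary calculation gives $\mathsf C'=(1-\mathsf C^2)/2$ and
\begin{equation}\label{kernel}
|\mathsf C|^2\le1+\frac{2\beta}{\sqrt\eps},\qquad|\kappa'|\le\frac\beta{\sqrt\eps},\qquad
|\beta'|\le\frac{2\beta}{\sqrt\eps},\qquad\beta\le\frac2{\sqrt\eps}.
\end{equation}
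For $j,k\le r$, let $\mathsf C_{jk}=\mathsf C(t_j-t_k)$, and define $\kappa_{jk}$, $\kappa'_{jk}$ and $\beta_{jk}$ likewise. Let
\[
z_j=\sum_{k\le r}\mathsf C_{jk}=a_j^\circ-\ii b_j,\qquad F_j^\circ=\sum_{k\le r}c_{jk}.
\]
Extend $a^\circ$ and $F^\circ$ by zeros. Both sum to zero, and $a=\bar a+a^\circ$, $F=\bar a+F^\circ$, where $\bar a_j=N-r$ for $j\le r$ and $\bar a_j=-r$ otherwise. In particular $\|a\|^2=Nr(N-r)+\|a^\circ\|^2$ and $\sum_ja_j=0$.

\begin{lemma}\label{algebra}
Let $Q=3\Xi_0+\|b\|^2-3\|a\|^2$. For all distinct $t_1,\dots,t_r$, we have $Q\ge0$ and
\[
\langle F,a\rangle+2\dv a=\|a\|^2+Q/2+\chi,\qquad|\chi|\le\eps^{-1/2}\textstyle\sum_jb_j .
\]
\end{lemma}

\begin{proof}
All sums run over indices at most $r$. Note that $Q=r^3+\|b\|^2-3\|a^\circ\|^2$ and $\mathsf C_{kj}=-\overline{\mathsf C_{jk}}$. Consider the matrix
\[
\mathsf K_{jk}=\frac{\ii}{\sinh\{(t_j-t_k+\ii\eta)/2\}}
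=2\sqrt{\lambda_j\lambda_k}\int_0^\infty\exp\{\ii x(\lambda_je^{\ii\eta/2}-\lambda_ke^{-\ii\eta/2})\}\,dx .
\]
It is a Gram matrix, so $\mathsf K$ and $\overline{\mathsf K}$ are positive semidefinite. Apply
\[
\frac{\sinh(x+y+w)}{\sinh x\sinh y\sinh w}=1+\coth x\coth y+\coth y\coth w+\coth w\coth x
\]
with $2x=t_j-t_k+\ii\eta$, $2y=t_k-t_l+\ii\eta$ and $2w=t_l-t_j-\ii\eta$. Summing over $j,k,l$ gives
\[
\sin(\eta/2)\tr(\mathsf K^2\overline{\mathsf K})=r^3-\sum_j\big(|z_j|^2+\bar z_j^2+z_j^2\big)=Q .
\]
The left side is nonnegative, which proves the first claim.

The subtraction formula for $\coth$ gives
\begin{equation}\label{coth}
c_{jk}(\mathsf C_{lj}-\mathsf C_{lk})=\mathsf C_{lj}\mathsf C_{lk}-1\qquad(j\ne k).
\end{equation}
Summing over $j<k$ yields $\sum_jF_j^\circ\mathsf C_{lj}=\frac12(z_l^2-r^2)+\sum_j\mathsf C'(t_l-t_j)$. Take real parts and sum over $l$:
\[
\langle F^\circ,a^\circ\rangle=\tfrac12(r^3+\|b\|^2-\|a^\circ\|^2)-\sum_{j,l}\kappa'_{jl}.
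\]
Since $\dv a=\sum_{j\ne l}\kappa'_{jl}$, the identity holds with $\chi=\sum_{j\ne l}\kappa'_{jl}-r\kappa'(0)$. The bound on $\chi$ follows from \eqref{kernel}.
\end{proof}

Apply \eqref{ibp} with $g=\xi-a$:
\[
\E\|\xi-a\|^2=\E\{\langle F-a,\xi\rangle+2\dv\xi\}-\E\{\langle F-a,a\rangle+2\dv a\}.
\]
By Lemma \ref{algebra}, the second expectation is $\E(Q/2+\chi)$. For the first, let $w_{jk}=\eps\beta_{jk}/\sin\eta$. Then $w_{jj}=1$, $0\le w_{jk}\le\sqrt\eps\beta_{jk}$, and $c_{jk}-\kappa_{jk}=c_{jk}w_{jk}$. By \eqref{oneside},
\[
\langle F-a,\xi\rangle+2\dv\xi\le\sum_{j<k\le r}w_{jk}(\omega_j+\omega_k)+2\sum_j\omega_j\le2\sqrt\eps\sum_{j\le r}\omega_jb_j .
\]
Therefore
\begin{equation}\label{ups}
\E\|\xi-a\|^2+\tfrac12\E Q\le\Upsilon:=\E\sum_{j\le r}b_j\big(2\sqrt\eps\,\omega_j+\eps^{-1/2}\big).
\end{equation}

By Jensen's inequality, $\E\|\omega\|^2\le\E\tr W^2=Np(N+p+1)\le3rq^2$. Cauchy--Schwarz and \eqref{floor} then give
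\[
\Upsilon^2\le13rN^2\zeta^2\,\E\|b\|^2\le52\zeta^2\,\Xi\,\E\|b\|^2 .
\]
Also $\|b\|^2\le Q+6\|\xi-a\|^2+6\|\xi\|^2$, so $\E\|b\|^2\le6(\Upsilon+\Xi)$. Hence $\Upsilon^2\le312\zeta^2\Xi(\Upsilon+\Xi)$, which implies
\begin{equation}\label{ups2}
\Upsilon\le(18\zeta+312\zeta^2)\,\Xi .
\end{equation}
Finally, $q/N=p/r$. So for $\eps=\sqrt r/p$, each of the two terms of $\zeta^2$ is at most $p/r^{3/2}$. \qed

\medskip
We record a consequence of \eqref{ups}, \eqref{ups2} and the definition of $Q$. For $\zeta\le1$,
\begin{equation}\label{xib}
\big|\,3\Xi-3\Xi_0-\E\|b\|^2\big|\le C\sqrt\zeta\,\Xi .
\end{equation}

\subsection{Concentration of the weights}

From here to the end of A.6, Assumption \ref{dim} holds and $\eps=\sqrt r/p$. The symbol $\delta$ denotes a deterministic quantity of order $O(N^{-c'})$, where $c'>0$ depends only on $c$. It may change between occurrences, and so absorbs powers of $\log N$. In particular,
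\[
1/r\le\delta,\qquad 1/(r\eps)=p/r^{3/2}\le\delta,\qquad Nq/\Xi\le4p/r^2\le\delta .
\]

We use two facts about a uniform vector $x$ on the unit sphere of $\R^N$. The first is $\E x_j^2x_k^2=(1+2\cdot1_{j=k})/\{N(N+2)\}$. The second is hypercontractivity \citep{beckner}: a polynomial $g$ of degree at most $d$ satisfies
\begin{equation}\label{hyper}
\|g(x)\|_{L^k}\le k^{d/2}\|g(x)\|_{L^2}\qquad(k\ge2).
\end{equation}
Write $S_f(G)=f^T\Psi(G)f=\sum_ja_jx_j^2$, where $x=U^Tf$. Under $P_0$, $x$ is uniform and independent of $\lambda$.

\begin{lemma}\label{conc}
\begin{enumerate}
\item[(a)] $\Xi=2N^2\I\{1+O(\delta)\}$, $\I\ge r/9$ for large $N$, and $\E(\ell-S_f/2)^2\le\delta\I$.
\item[(b)] $\I(N+1,\Sigma)=\I\{1+O(\delta)\}$.
\item[(c)] For a suitable $\delta$, the following event has probability tending to one:
\[
\Ev=\big\{|\|a\|^2-\Xi|\le\delta\Xi,\quad\max_j|a_j|\le\delta\sqrt\Xi,\quad\|b\|^2\le\Xi\log N\big\}.
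\]
\item[(d)] For orthonormal $f,f'$, the pair $(S_f,S_{f'})/(2\sqrt\I)$ converges in law to $\mathcal N(0,\Id_2)$. For fixed $A,C,\iota>0$, large $N$ and $0\le y\le C\sqrt{\log N}$,
\[
\Pp\{S_f/(2\sqrt\I)>y+\iota,\ \Ev\}\le e^{-y^2/2}+N^{-A}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a vector $g$ depending only on $\lambda$,
\[
\E\Big(\sum_jg_jx_j^2\Big)^2=\frac{\E\{2\|g\|^2+(\sum_jg_j)^2\}}{N(N+2)} .
\]
Also $\E(\sum_j\xi_j)^2\le\Var(\tr W)=2Np\le\delta\Xi$. Take $g=\xi$ and $g=\xi-a$, and use \eqref{floor} and Theorem \ref{oracle}.

(b) and (c). Let $\nu=\sum_{j\le r}\delta_{t_j}$ and $b(t)=(\beta*\nu)(t)$, so that $\|b\|^2=\int b^2d\nu$. Let $\tilde\nu$ be another such measure with at most $r+1$ atoms, with corresponding function $\tilde b$. Put $D=\sup_t|\nu(t,\infty)-\tilde\nu(t,\infty)|$. Integration by parts and \eqref{kernel} give
\[
\sup_t|b(t)-\tilde b(t)|\le\frac{4D}{\sqrt\eps},\qquad
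\Big|\int b^2d(\nu-\tilde\nu)\Big|\le\frac{4D}{\sqrt\eps}\int b(t)^2dt .
\]
The Fourier transform of $\beta$ is $2\pi\sinh\{(\pi-\eta)s\}/\sinh(\pi s)$, which lies in $[0,2\pi]$. By Plancherel's theorem, $\int b^2dt\le2\pi\int b\,d\nu\le2\pi\sqrt r\|b\|$. Consequently
\begin{equation}\label{compare}
\big|\|b\|^2-\|\tilde b\|^2\big|\le CD\sqrt{r/\eps}\,(\|b\|+\|\tilde b\|)+CD^2r/\eps .
\end{equation}

Adding a row to $Z$ gives $D\le1$ by interlacing, and changes $\Xi_0$ by $O(N^2)$. Apply \eqref{xib} at sizes $N$ and $N+1$ with the same $\eps$. Together with \eqref{compare} and (a), this proves (b).

Now let $\tilde\nu$ be an independent copy of $\nu$. Replacing one row of $Z$ changes $\nu(t,\infty)$ by at most one. Apply the bounded differences inequality at $r-1$ points where $\E\nu(t,\infty)$ equals $1,\dots,r-1$, and use monotonicity between them. This gives $\E D^2\le CN\log N$, so $\E D^2r/\eps\le\delta\Xi$.

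Since $\E\|b\|^2\le C\Xi$, \eqref{compare} yields $\E|\|b\|^2-\E\|b\|^2|\le\delta\Xi$. With $\E Q\le\delta\Xi$ and \eqref{xib}, we get $\E|\|a\|^2-\Xi|\le\delta\Xi$. Finally, by the standard bound on Gaussian singular values,
\[
\E\max_j|a_j|\le\E\|W-p\,\Id\|+\E\|a-\xi\|\le C\sqrt{Nq}+\delta\sqrt\Xi\le\delta\sqrt\Xi .
\]
Markov's inequality proves (c).

(d) Given $\lambda$, $S_f$ has the law of $\sum_ja_j(g_j^2-1)/\|g\|^2$ with $g$ standard Gaussian. On $\Ev$, Lindeberg's theorem applies. For the pair, apply Gram--Schmidt to independent vectors $g,g'$. The correction to $g'$ is $O_P(N^{-1/2})g$, and it changes the second numerator by $o_P(\|a\|)$.

For the tail, the Chernoff bound for Gaussian quadratic forms gives
\[
\Pp\Big\{\sum_ja_j(g_j^2-1)>\sqrt2\|a\|y+y^2\max_j|a_j|\ \Big|\ \lambda\Big\}\le e^{-y^2/2}.
\]
Combine this with (a) and $\Pp(\|g\|^2<N-N^{3/4})\le N^{-A}$.
\end{proof}

\subsection{Perturbation and likelihood expansion}

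Put $h_j=N+b_j/\sqrt\eps$ for $j\le r$, and $h_j=0$ otherwise. Then $\E\|h\|^2\le C\Xi/\eps$, and $\|h\|^2\le C\Xi\log N/\eps$ on $\Ev$.

\begin{lemma}\label{perturb}
Let $G$ have rank $r$ and distinct positive eigenvalues. Let $\Theta$ be symmetric with $\|\Theta\|\le\sqrt\eps$, and put $G'=e^{\Theta/2}Ge^{\Theta/2}$. Then
\[
\Big|\log\frac{b_j(G')}{b_j(G)}\Big|\le\frac{4\|\Theta\|}{\sqrt\eps},\qquad
\|\Psi(G')-\Psi(G)\|_F\le C\|\Theta\|\,\|h(G)\| .
\]
\end{lemma}

\begin{proof}
Follow the path $e^{u\Theta/2}Ge^{u\Theta/2}$, $0\le u\le1$. The discriminant of its positive eigenvalues is analytic in $u$ and nonzero at $0$, so they collide only finitely often. As $\Psi$ is continuous along the path, it suffices to bound derivatives between collisions.

In the current eigenbasis, first-order perturbation theory gives $\dot t_j=\Theta_{jj}$ and
\begin{equation}\label{deriv}
\dot\Psi_{jk}=D_{jk}\Theta_{jk}\quad(j\ne k),\qquad
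\dot\Psi_{jj}=\sum_{k}\kappa'_{jk}(\Theta_{jj}-\Theta_{kk}).
\end{equation}
Here $D_{jk}=c_{jk}(a_j-a_k)/2$, and $\kappa'_{jk}=0$ if an index exceeds $r$. The bound on $b_j$ follows from $|\dot t_j|\le\|\Theta\|$ and \eqref{kernel}.

For $j,k\le r$, \eqref{coth} and \eqref{kernel} give $|D_{jk}|\le\frac12\sum_l(1+|\mathsf C_{lj}\mathsf C_{lk}|)\le h_j+h_k$. For $j\le r<k$, we have $|a_j|\le h_j$ and so $|D_{jk}|=|a_j+r|/2\le h_j$. Also $\sum_k|\kappa'_{jk}|\le h_j$. Each row of $\Theta$ has norm at most $\|\Theta\|$, so $\|\dot\Psi\|_F^2\le8\|\Theta\|^2\|h\|^2$. Along the path, $\|h\|$ changes by a factor of at most $e^4$.
\end{proof}

The next lemma transfers error bounds from the null to alternatives that need not be contiguous.

\begin{lemma}\label{transfer}
Let $\theta\ge0$ and $\theta^2\I=O(\log N)$. The density $g_\theta$ of the law of $\lambda$ under $P_\theta$, relative to its law under $P_0$, satisfies $\E_0g_\theta^2=O(1)$. If $\phi(G)$ is a polynomial of degree at most four in $x=U^Tf$, with coefficients depending on $\lambda$, then for fixed $A$,
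\[
\E_\theta\big[|\phi|\,1\{L_\theta\le N^A\}\big]\le C(\log N)^2(\E_0\phi^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The law of $\lambda$ does not depend on $f$, so we may draw $f$ uniformly. Let $f'$ be an independent copy and $w=e^\theta-1$. The usual second moment calculation for the mixture law of $T_\theta Z$ gives
\[
\E_0g_\theta^2\le\E\{1-w^2(f^Tf')^2\}^{-p/2}\le\E e^{pw^2(f^Tf')^2}\le(1-2pw^2/N)^{-1/2}.
\]
The last step compares the even moments of $\sqrt Nf^Tf'$ with Gaussian moments. Since $\I\ge r/9$, we have $pw^2/N\le\delta$.

For the second claim, take $k=\log N$. Apply H\"older's inequality given $\lambda$, and then \eqref{hyper}:
\[
\E_0\big[L_\theta1\{L_\theta\le N^A\}|\phi|\ \big|\ \lambda\big]\le N^{A/k}g_\theta^{1-1/k}k^2\,\E_0(\phi^2\mid\lambda)^{1/2}.
\]
Now $N^{A/k}=e^A$ and $g_\theta^{1-1/k}\le1+g_\theta$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{lemma}\label{lan}
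Let $\theta\ge0$ and $\theta^2\I\le A\log N$ for a fixed $A$. Put $Z_f=S_f(G_0)/(2\sqrt\I)$. Then
\[
\frac{S_f(G_\theta)}{2\sqrt\I}=Z_f+\theta\sqrt\I+o_P(1),\qquad
\log L_\theta(G_\theta)=\theta\sqrt\I\,Z_f+\tfrac12\theta^2\I+o_P(1).
\]
In particular, $P_\theta(L_\theta>N^A)\to0$.
\end{lemma}

\begin{proof}
By \eqref{deriv} with $\Theta=ff^T$, the derivative of $S_f(G_u)$ in $u$ is $\dot S(G_u)$, where
\[
\dot S=\sum_{j,k}J_{jk}x_j^2x_k^2,\qquad J_{jk}=D_{jk}-\kappa'_{jk}\ \ (j\ne k),\qquad J_{jj}=\sum_{k\ne j}\kappa'_{jk}.
\]
We have $\sum_{j,k}J_{jk}=\langle F,a\rangle$ and $\tr J=\dv a$. By Lemma \ref{algebra},
\[
M:=\E_0(\dot S\mid\lambda)=\frac{\|a\|^2+Q/2+\chi}{N(N+2)} .
\]

At $G_0$, each of $\|a\|^2-\Xi$, $Q$ and $\sum_jb_j/\sqrt\eps$ is $O_P(\delta\Xi)$, by \eqref{ups}, \eqref{ups2} and Lemma \ref{conc}. Since $\theta/\sqrt\eps\le\delta$ and $\|a\|=\|\Psi\|_F$, Lemma \ref{perturb} extends these bounds to all $G_u$, $0\le u\le\theta$, simultaneously. Thus $M(G_u)=2\I+O_P(\delta\I)$ uniformly in $u$.

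Next, $|J_{jk}|\le2(h_j+h_k)$. The Poincar\'e inequality on the sphere and Jensen's inequality give
\[
\Var_0(\dot S\mid\lambda)\le\frac{16}{N-1}\sum_{j,k}J_{jk}^2\,\E x_j^2x_k^2\le\frac{C\|h\|^2}{N^2}.
\]
Hence $\E_0(\dot S-M)^2\le C\I/\eps\le\delta\I^2$.

Let $\sigma$ be the first $u$ at which $L_u(G_u)=N^A$, or $\theta$ if that comes first. By Fubini's theorem and Lemma \ref{transfer},
\[
\E\int_0^\sigma|\phi(G_u)|\,du\le C\theta(\log N)^2(\E_0\phi^2)^{1/2}
\]
for $\phi=\dot S-M$ and for $\phi=\ell-S_f/2$. The first choice gives
\[
\sup_{u\le\sigma}|S_f(G_u)-S_f(G_0)-2u\I|=O_P(\delta\sqrt\I).
\]
The second choice, with \eqref{flow} and Lemma \ref{conc}(a), then gives
\[
\log L_\sigma(G_\sigma)=\sigma\sqrt\I\,Z_f+\tfrac12\sigma^2\I+O_P(\delta)\le\tfrac A2\log N+O_P(\sqrt{\log N}).
\]
Therefore $\sigma=\theta$ with probability tending to one, and the claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{means}}

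Identify $\V$ with $\R^N$. Let $B$ be the restriction of $\Pi\,\mathrm{diag}(e^{\theta_i})\Pi$ to $\V$. Then $G_0=B^{-1/2}GB^{-1/2}$ has law $P_0$, and $\|\log B\|\le\max_i\theta_i\le\delta\sqrt\eps$. For $i\in\A$ and symmetric $\mathsf M$, put
\[
\Gamma_i(\mathsf M)=y_i^T\mathsf My_i-|\A|^{-1}\sum_{j\in\A}y_j^T\mathsf My_j,
\]
so that $s_i-\bar s=\Gamma_i(\Psi(G))$.

\emph{Step 1: removing the contamination.} Let $H\sim P_0$, let $i\in\A$, and let $f$ be a unit vector with $\|f-y_i\|\le\delta$. We show that, for every fixed $A$ and large $N$,
\begin{equation}\label{remove}
P_0\Big\{\big|\Gamma_i(\Psi(B^{1/2}HB^{1/2}))-S_f(H)\big|>\delta\sqrt\I,\ \ H\in\Ev\Big\}\le N^{-A}.
\end{equation}

Put $\Delta=\Psi(B^{1/2}HB^{1/2})-\Psi(H)$. On $\Ev$, Lemma \ref{perturb} gives $\|\Delta\|_F\le\delta\sqrt\Xi$. With Lemma \ref{conc}, this already proves (iii).

Let $\V_0\subset\V$ consist of the vectors supported on $\A$, and let $\Pi_0$ project onto it. For $j\in\A$ we have $y_j=\Pi_0y_j+g$, where $g\perp\V_0$ does not depend on $j$ and $\|g\|^2\le1/|\A|$. Moreover,
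\[
\mathsf P:=|\A|^{-1}\sum_{j\in\A}y_jy_j^T=\Pi_0/|\A|+gg^T .
\]
The matrix $B$ is the identity on $\V_0$, so it commutes with every orthogonal map $O$ that fixes $\V_0^\perp$ pointwise. Replacing $H$ by $OHO^T$ preserves $P_0$ and $\Ev$, and replaces $\Delta$ by $O\Delta O^T$. For $O$ Haar in this group,
\[
\Gamma_i(O\Delta O^T)=v^T\Delta v-\E_v(v^T\Delta v)+2v^T\Delta g,
\]
where $v$ is uniform on a sphere of radius at most one in $\V_0$. This quadratic polynomial has $L^2$ norm at most $C\|\Delta\|_F/N\le\delta\sqrt\I$. Apply \eqref{hyper} with $k=(A+1)\log N$ and Markov's inequality. On $\Ev$, we get $|\Gamma_i(\Delta)|\le\delta\sqrt\I$ except with probability $N^{-A-1}$.

It remains to bound
\[
\Gamma_i(\Psi(H))-S_f(H)=\tr\{(y_iy_i^T-ff^T)\Psi(H)\}-\tr\{\mathsf P\Psi(H)\}.
\]
The first term is a combination of two variables $S_w(H)$, for fixed unit vectors $w$, with coefficients $O(\delta)$. So \eqref{hyper} bounds it in the same way.

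Given $\lambda$, the second term has mean zero, because $\tr\Psi=0$. As a function of the eigenvector matrix it is Lipschitz in Frobenius norm, with constant $\mathsf L=2\|a\|/|\A|$. On the special orthogonal group, such a function deviates from its mean by more than $y$ with probability at most $2\exp(-c_0Ny^2/\mathsf L^2)$, for a universal $c_0>0$ \citep[Chapter 5]{meckes}. On $\Ev$, this term is therefore $O(\sqrt{\I\log N/N})$ except with probability $N^{-A-1}$. This proves \eqref{remove}.

\emph{Step 2: inliers.} Let $f_i=y_i/\|y_i\|$ and $Z_i=S_{f_i}(G_0)/(2\sqrt\I)$. Moving a unit vector $f$ by $\delta$ changes $S_f(G_0)$ by $o_P(\sqrt\I)$, as just seen. Since $f_i^Tf_j=-1/N$, Lemma \ref{conc}(d) gives the joint limit of $(Z_i,Z_j)$. Now \eqref{remove} with $H=G_0$ proves (i) for $i\in\A$. With the tail bound in Lemma \ref{conc}(d) and $A$ large, it also proves (ii).

\emph{Step 3: outliers.} Let $i\notin\A$. Define $B'$ and $\Gamma_i'$ as above, but with $\theta_i$ set to zero and $\A$ replaced by $\A\cup\{i\}$. Then $B=B'+(e^{\theta_i}-1)y_iy_i^T$. Put
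\[
f=\frac{B'^{-1/2}y_i}{\|B'^{-1/2}y_i\|},\qquad e^\vartheta-1=(e^{\theta_i}-1)\|B'^{-1/2}y_i\|^2 .
\]
Thus $B=B'^{1/2}T_\vartheta^2B'^{1/2}$, $\|f-y_i\|\le\delta$ and $\vartheta=\theta_i\{1+O(\delta)\}$. The deterministic matrix $O_1=T_{-\vartheta}B'^{-1/2}B^{1/2}$ is orthogonal, and $\|O_1-\Id\|\le\delta$. Hence
\[
H:=B'^{-1/2}GB'^{-1/2}=T_\vartheta(O_1G_0O_1^T)T_\vartheta
\]
has law $P_\vartheta$.

Choose $A$ with $\vartheta^2\I\le A\log N$. Apply \eqref{remove} to $B'$ and $\Gamma'_i$ with exponent $A+1$. The event there has $P_\vartheta$-probability at most $P_\vartheta(L_\vartheta>N^A)+N^{-1}$, which tends to zero by Lemma \ref{lan}. Also $P_\vartheta(\Ev)\to1$ by Lemma \ref{transfer}, since $\Ev$ depends only on $\lambda$. Using Lemma \ref{lan} once more,
\[
\Gamma_i'(\Psi(G))=S_f(H)+o_P(\sqrt\I)=S_{O_1^Tf}(G_0)+2\vartheta\I+o_P(\sqrt\I).
\]
Finally, $\|O_1^Tf-f_i\|\le\delta$ and $s_i-\bar s=(1+1/|\A|)\Gamma'_i(\Psi(G))$. This proves (i) for outliers. None of the bounds depends on $i$. \qed

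\subsection{Proofs of Theorems \ref{dense} and \ref{sparse}}

\emph{A bound for all competitors.} Fix a test point $i$ and condition on the other labels, which are independent of its label. Subtract $\mu$ and divide the other outliers by $e^{\theta/2}$. Under either label for $i$, the law of the resulting $(N+1)\times p$ matrix is invariant under rotations of $\R^p$. Its Gram matrix is therefore sufficient, and has law $P_0$ or $P_\theta$ at size $N+1$.

Every test $\psi$ satisfies $\E_\theta\psi\le k\E_0\psi+\E_\theta(1-k/L_\theta)_+$ for all $k>0$. Let $x_N$ and $y_N$ be the competitor's probabilities of rejecting an inlier and an outlier, each averaged over test points. Averaging gives
\begin{equation}\label{np}
y_N\le kx_N+\E_\theta(1-k/L_\theta)_+ .
\end{equation}
By Lemmas \ref{conc} and \ref{lan}, under $P_\theta$ we have $\log L_\theta=\theta^2\I/2+\theta\sqrt\I\,Z'+o_P(1)$, with $Z'$ asymptotically standard normal. Since $m_{\rm out}/(m\pi_1)\to1$ in $L^1$, we also have $\E\,\mathrm{TPP}=y_N+o(1)$.

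\emph{Theorem \ref{dense}(ii).} Pass to a subsequence with $(x_N,y_N)\to(x,y)$. The last term of \eqref{np} converges to its value for testing $\mathcal N(0,1)$ against $\mathcal N(\tau,1)$, namely $\sup_u\{\Omega(u)-ku\}$. As $\Omega$ is concave, continuous and increasing, minimizing over $k$ gives $y\le\Omega(x)$. The error constraint gives $x/\alpha\le(1-\pi_1)x+\pi_1y$. The ratio $\Omega(u)/u$ decreases strictly from $\infty$ to $1$. Hence $u_*$ is unique, $x\le u_*$, and $y\le\Omega(u_*)$.

\emph{Theorem \ref{dense}(i).} Condition on the labels. By Theorem \ref{means}(i) and Chebyshev's inequality, the empirical distributions of $\tilde s_i$ over training points, test inliers and outliers converge in probability to $\Phi$, $\Phi$ and $\Phi(\cdot-\tau)$. The empirical distribution functions of the inlier and outlier $p$-values therefore converge uniformly to $u$ and $\Omega(u)$.

The BH threshold is the largest $u$ at which the empirical distribution function of all test $p$-values is at least $u/\alpha$. The limit of that function is above $u/\alpha$ on $(0,u_*)$ and below it on $(u_*,1]$. So the threshold converges to $u_*$, and both limits follow.

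\emph{Theorem \ref{sparse}(ii).} Fix $D>2$. Modify the competitor to reject nothing whenever $R>Dm\pi_1$. On that event its original FDP is at least $1-2/D$, provided $m_{\rm out}\le2m\pi_1$. Hence the modified FNR is at most the original $\mathrm{FDR}+\mathrm{FNR}+2/D+o(1)$.

The modified rule has $x_N\le D\pi_1/(1-\pi_1)$. Taking $k=1/(D^2\pi_1)$ in \eqref{np} gives
\[
y_N\le1/D+P_\theta(L_\theta>k)+o(1)=1/D+\Phi(\tau_0)+o(1),
\]
because $(\log k-\theta^2\I/2)/(\theta\sqrt\I)\to-\tau_0$. Let $D\to\infty$.

\emph{Theorem \ref{sparse}(i).} The FDR bound is Theorem \ref{valid}. Put $x_0=\sqrt{2\log(1/\pi_1)}$, which is $O(\sqrt{\log N})$, and fix $\iota>0$. By Theorem \ref{means}(i) and Chebyshev's inequality, $\{\Phi(\tau_0-2\iota)+o_P(1)\}m\pi_1$ outliers have $\tilde s_i>x_0+2\iota$. By Theorem \ref{means}(ii), only $O_P(n\pi_1e^{-\iota x_0})$ training points do. The $p$-values of these outliers are thus at most
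\[
1/n+O_P(\pi_1e^{-\iota x_0})=o_P(\alpha_N\pi_1).
\]
BH rejects all of them with probability tending to one. Let $\iota\to0$. \qed

\subsection{Proof of Corollary \ref{value}}

(i) Jensen's inequality gives $\I\le\Var(f^TWf)/4=p/2$, with equality when $G_0=W$. The lower bound on the infimum follows from \eqref{floor} and Lemma \ref{conc}(a).

For the upper bound, fix $N,p$ and take $\Sigma=\mathrm{diag}(w^{-1},\dots,w^{-p})$ with $w\to\infty$. For $j<r$, the min--max principle gives $\lambda_{j+1}\le w^{-j-1}\|Z\|^2$ and $\lambda_j\ge w^{-j}\sigma_j^2$. Here $\sigma_j>0$ is the least singular value of the first $j$ columns of $Z$. Thus $\lambda_j/\lambda_{j+1}\to\infty$ and $a\to a^0$ almost surely. Since $a$ is bounded, $\E\|a\|^2\to\Xi_0-r/3$. By Theorem \ref{oracle}, $\E\|a\|^2=\{1+o(1)\}\Xi$ uniformly in $\Sigma$, which proves the claim.

(ii) The spectral distribution of $G_0/N$ converges weakly in probability to a law with mass $(1-\gamma)_+$ at zero and a density $\rho$ on $(0,\infty)$ \citep{silverstein,sc}. Put $g(t)=e^t\rho(e^t)$.

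The quantity $\Xi$ does not depend on $\eps$, so we may use \eqref{xib} with a small fixed $\eps$. Then $\zeta\to\max(1,\gamma)\sqrt\eps$. As $\beta$ is bounded and continuous, $N^{-3}\E\|b\|^2\to\int(\beta*g)^2g$. Also $\Xi=O(N^3)$ by (i). Hence every limit point of $\I/N$ is within $O(\eps^{1/4})$ of
\[
\frac{1-(1-\gamma)_+^3}6+\frac16\int(\beta*g)^2g .
\]
As $\eps\to0$, the kernels $\beta/(2\pi)$ form an approximate identity. Fatou's lemma shows that $g\in L^3$, and then $\beta*g\to2\pi g$ in $L^3$. The integral tends to $4\pi^2\int g^3=4\pi^2\int x^2\rho(x)^3dx$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Abraham et al.(2024)]{acr} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics} 52.
\bibitem[arXiv:2612.45183(2026)]{when} arXiv:2612.45183 (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? Preprint.
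\bibitem[Bates et al.(2023)]{bates} Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. \emph{Annals of Statistics} 51.
\bibitem[Beckner(1992)]{beckner} Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proceedings of the National Academy of Sciences} 89.
\bibitem[Benaych-Georges(2022)]{bg} Benaych-Georges, F. (2022). A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690.
\bibitem[Benjamini and Hochberg(1995)]{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B} 57.
\bibitem[Genovese and Wasserman(2002)]{gw} Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{Journal of the Royal Statistical Society B} 64.
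\bibitem[Haff(1991)]{haff} Haff, L. R. (1991). The variational form of certain Bayes estimators. \emph{Annals of Statistics} 19.
\bibitem[Ledoit and P\'ech\'e(2011)]{lp} Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probability Theory and Related Fields} 151.
\bibitem[Ledoit and Wolf(2022)]{lw} Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. \emph{Bernoulli} 28.
\bibitem[Lee et al.(2025)]{lee} Lee, J., Popov, I. and Ren, Z. (2025). Full-conformal novelty detection: a powerful and non-random approach. arXiv preprint.
\bibitem[Lehmann and Romano(2005)]{lr} Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem[Li et al.(2020)]{li} Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Annals of Statistics} 48.
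\bibitem[Lin et al.(2025)]{lin} Lin, Y., Qian, X., Wu, J., Liu, Q. and Wang, P. (2025). MMDCP: a distribution-free approach to outlier detection and classification with coverage guarantees and SCW-FDR control. arXiv preprint.
\bibitem[Marandon et al.(2024)]{marandon} Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Annals of Statistics} 52.
\bibitem[Meckes(2019)]{meckes} Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Robinson and Latimer(2025)]{rl} Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\bibitem[Silverstein(1995)]{silverstein} Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 55.
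\bibitem[Silverstein and Choi(1995)]{sc} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54.
\bibitem[Stein(1986)]{stein} Stein, C. (1986). Lectures on the theory of estimation of many parameters. \emph{Journal of Soviet Mathematics} 34.
\bibitem[Voiculescu(1993)]{voi} Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Communications in Mathematical Physics} 155.
\end{thebibliography}

\end{document}
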